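# Depth and Dimension Add: The Optimal Width for Norm Preservation at Initialization in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A sufficiently wide ReLU network with He initialization approximately preserves the norm of every input from a $d$ dimensional subspace, at each of its $L$ layers. Existing bounds on the required width multiply $d$ by a power of $L$. We show that the two costs only add. For distortion $\epsilon$ and failure probability $\delta$, a width of order $(d+L\log(1/\delta))/\epsilon^2$ is sufficient and necessary. The upper bound allows unequal widths and also covers finite datasets and sparse inputs. For an arbitrary set of unit inputs with Gaussian width $w$, we show that the optimal width at fixed distortion is of order $w^2+L\log(1/\delta)$. The key step is a proof that random ReLU layers shrink the Gaussian width of a set of directions.

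## 1 Introduction

Training a deep rectifier network begins with a random choice of weights, and a basic requirement on this choice is that signals keep their size as they pass through the layers. The initialization of He et al. (2015) achieves this on average. Arpit and Bengio (2019) asked for a stronger property, which they call *activation norm equality*: a single draw of a finite width network should satisfy

$$
(1-\epsilon)\|x\|^2\le\|h^l(x)\|^2\le(1+\epsilon)\|x\|^2\qquad\forall x\in\mathcal X,\quad\forall l\in\{1,\dots,L\}. \tag{1}
$$

Here $h^l(x)$ is the activation of layer $l$, and $\mathcal X$ is a $d$ dimensional subspace.

Their main theorem loses a factor $1\pm\epsilon$ in every layer. To obtain (1) with probability $1-\delta$, it therefore needs a width of order

$$
\frac{L^2}{\epsilon^2}\Big(d\log\frac{dL}{\epsilon}+\log\frac L\delta\Big).
$$

We determine the required width up to absolute constants. For $\epsilon\le1/2$ and $\delta$ below an absolute constant, it is

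$$
n\asymp\frac{d+L\log(1/\delta)}{\epsilon^2}. \tag{2}
$$

The first term is what one layer needs for the whole subspace. The second is what the whole network needs for one input. Thus handling all layers and all inputs together costs only a constant factor more than the harder of these two tasks.

Two properties of ReLU layers explain this. First, they pull directions together, so the norms of different inputs soon fluctuate almost in unison. Second, they reduce the Gaussian width of the set of directions, so deep layers act on a much smaller set than the first layer does.

## 2 Relation with Existing Work

Arpit and Bengio (2019, Theorem 2) state the subspace result described above. Their passage from one layer to many asserts that a ReLU layer maps a $d$ dimensional subspace into a subspace of the same dimension. This fails for $d=1$, since $\mathrm{ReLU}(v)$ and $\mathrm{ReLU}(-v)$ are typically linearly independent. Our proof does not use their theorem.

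Hanin and Rolnick (2018) and Hanin and Nica (2020) identify the sum of the reciprocal widths as the quantity governing fluctuations at a fixed input. Allen-Zhu et al. (2019, Lemma 7.1) prove (1) for $N$ inputs at a width of order $L\log(NL/\delta)/\epsilon^2$. Our result improves this finite dataset bound to $(\log N+L\log(1/\delta))/\epsilon^2$.

Uniform statements over infinitely many inputs have been obtained through nets and counts of activation patterns. Examples are Buchanan et al. (2021), Cocola (2022) on generative priors, and Dirksen et al. (2025) on Lipschitz constants. Zhou et al. (2026) derive the uniform error $O(l\sqrt{dL\log(n/\delta)/n})$ at layer $l$, which gives (1) at a width of order $dL^3\log(n/\delta)/\epsilon^2$. In every earlier bound for (1) known to us, the complexity of the input set is multiplied by a power of the depth.

The contraction of angles goes back to the kernel formula of Cho and Saul (2009). Buchanan et al. (2021) study it at finite width using martingales. Matzberger and Prochno (2026) exploit the fact that nearby directions undergo strongly correlated changes of length. Lemma 2 rests on the same fact, and gives it a depth independent form suitable for chaining.

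Giryes et al. (2016) use Gaussian width to describe the sets on which random ReLU layers are stable. We prove that this width decreases along the network. Our main tool is the comparison inequality of Gordon (1985), used in a similar spirit by Montanari and Zhou (2022) to study projections of Gaussian data. The quantity we track is the Wills functional, in the Gaussian form of Vitale (1996). Lemma 3 adapts the proof of the contraction principle (Ledoux and Talagrand, 1991).

## 3 Theoretical Results

Write $v_+=\mathrm{ReLU}(v)$ and $v_-=(-v)_+$. The network is

$$
h^0(x)=x\in\mathbb R^{n_0},\qquad h^l(x)=\big(W^lh^{l-1}(x)\big)_+,\qquad l=1,\dots,L,
$$

where all weights are independent and $W^l\in\mathbb R^{n_l\times n_{l-1}}$ has $\mathcal N(0,2/n_l)$ entries. The ambient dimension $n_0$ is arbitrary. Put

$$
n=\min_{1\le l\le L}n_l,\qquad B=\sum_{l=1}^L\frac1{n_l}\ \ge\frac1n .
$$

The letters $c$ and $C$ denote small and large positive absolute constants, which may change between occurrences.

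By homogeneity it suffices to consider a nonempty set $K$ of unit vectors. Its *distortion* and *Gaussian width* are

$$
D(K)=\sup_{x\in K}\max_{l\le L}\big|\log\|h^l(x)\|^2\big|,\qquad w(K)=\mathbb E\sup_{x\in K}\langle g,x\rangle,
$$

where $g$ is standard Gaussian and $|\log0|=\infty$.

For $d\ge1$, we say that $K$ has *dimension at most $d$* if it contains an $r$-net with at most $(3/r)^d$ points for every $r\in(0,1]$. Examples are:

- the unit sphere of a $d$ dimensional subspace;
- any $N$ unit vectors, with $d=\max\{1,\log N\}$;
- all $k$-sparse unit vectors, with $d=2k\log(en_0/k)$.

We use two reductions throughout.

*Finite subsets.* By continuity, $D(K)$ is the increasing limit of $D(K')$ along finite subsets $K'$ with dense union. It is therefore enough to prove tail bounds for each finite $K'\subset K$, uniformly in $K'$.

*Splitting the network.* Let $\sigma(v)=v_+/\|v_+\|$, with $\sigma(v)=e_1$ if $v_+=0$. Define the directions $x^0=x$ and $x^l=\sigma(W^lx^{l-1})$, and let $K_l=\{x^l:x\in K\}$. Then

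$$
\|h^l(x)\|^2=\prod_{j\le l}\|(W^jx^{j-1})_+\|^2 .
$$

Hence $D(K)$ is at most the distortion of layers $1,\dots,T$ on $K$ plus the distortion of the remaining layers on $K_T$. Those layers are independent of $K_T$. Passing to such a block of layers can only increase $n$ and decrease $B$.

Section 3.1 proves bounds that are effective at limited depth. Section 3.2 proves the decay of Gaussian width, and Section 3.3 combines the two. The lemmas are proved in the appendix.

### 3.1 Norm Preservation over a Block of Layers

We begin with the known behavior of a single input (compare Allen-Zhu et al., 2019), in the form we need.

**Lemma 1.** *Let $x$ be a unit vector, $t\ge1$ and $Bt\le c$. Then $D(\{x\})\le C\sqrt{Bt}$ with probability at least $1-Ce^{-t}$.*

Most of this fluctuation is shared by all inputs. It cancels when two inputs are compared.

**Lemma 2.** *Let $x,y$ be unit vectors, $B\le1$ and $1\le u\le cn$. With probability at least $1-Ce^{-u}$, all their activations are nonzero and*

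$$
\max_{l\le L}\Big|\log\frac{\|h^l(x)\|^2}{\|h^l(y)\|^2}\Big|\le C\Big(\sqrt{\frac{\|x-y\|\,u}{n}}+\frac un\Big).
$$

To pass from a net to the whole set, we show that a small cluster of inputs stays small.

**Lemma 3.** *Let $S\subset\mathbb R^{n_0}$ be finite and contained in the ball of radius $r$ around some $y\in S$. Let $2\le p\le cn$ and $u>0$. With probability at least $1-e^{-u}$,*

$$
\max_{l\le L}\max_{x\in S}\|h^l(x)-h^l(y)\|\le Ce^{CpB+u/p}\Big(r+\frac{w(S)}{\sqrt p}\Big).
$$

Chaining these estimates gives the desired error up to a depth of about $n/d$.

**Lemma 4.** *Let $K$ have dimension at most $d$, let $t\ge1$, and suppose $B\le6/(d+t)$. If $\Delta:=\sqrt{d/n}+\sqrt{Bt}\le c$, then $D(K)\le C\Delta$ with probability at least $1-Ce^{-t}$.*

For later layers we will only know the Gaussian width of the incoming set. A single net then gives the following.

**Lemma 5.** *Let $w(K)\le w$ and $t\ge1$. If $\Delta:=\sqrt{w/\sqrt n}+(w+\sqrt t)\sqrt B\le c$, then $D(K)\le C\Delta$ with probability at least $1-Ce^{-t}$.*

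### 3.2 Decay of Gaussian Width

The term $w\sqrt B$ in Lemma 5 still multiplies complexity by depth. We remove it by showing that $w$ does not stay large for long.

**Lemma 6.** *There is an absolute constant $A\ge1$ with the following property. Let $K$ be finite, $1\le a\le c\sqrt n$ and $w(K)\le2Aa$. Suppose $T\le L$ is the first index with $\sum_{l\le T}n_l^{-1/2}\ge2/a$. Then*

$$
\Pr\big(w(K_T)>Aa\big)\le e^{-a^2}.
$$

The proof shows that the capped response $v\mapsto\min\{\langle g,\sigma(v)\rangle,c_0\sqrt{n_l}\}$ has a majorant with Lipschitz constant $1-a/\sqrt{n_l}$, and that this majorant is nearly exact at a Gaussian point. Gordon's inequality transfers the gain to the set $K_l$ without losing a constant factor.

We apply Lemma 6 in **stages**. Fix a finite $K$ with $w(K)\le c\sqrt n$ and a target $a\ge1$. Let $J\ge0$ be the least integer with $w(K)\le2^JAa$. For $j=J-1,\dots,0$ in turn, put $a_j=2^ja$. Stage $j$ consists of the next layers, until the sum of their $n_l^{-1/2}$ first reaches $2/a_j$ or the network ends.

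The stages are deterministic, and $a_j\le w(K)$. The sum of $n_l^{-1/2}$ over stage $j$ is at most $3/a_j$, so

$$
\sum_{l\in\text{stage }j}\frac1{n_l}\le\frac3{a_j\sqrt n},\qquad\sum_{l\in\text{some stage}}\frac1{n_l}\le\frac6{a\sqrt n}. \tag{3}
$$

By Lemma 6, outside an event of probability $\sum_je^{-a_j^2}\le Ce^{-a^2}$, the set entering stage $j$ has Gaussian width at most $2Aa_j$ for every $j$. On the same event, if all stages are completed, the set leaving them has Gaussian width at most $Aa$.

### 3.3 Activation Norm Equality

We first treat arbitrary input sets.

**Theorem 1.** *Let $K$ be any nonempty set of unit vectors and $t\ge1$. If*

$$
\Delta:=\Big(\frac{w(K)^2}{n}\Big)^{1/4}+\sqrt{Bt}\le c,
$$

*then $D(K)\le C\Delta$ with probability at least $1-Ce^{-t}$.*

**Proof.** We may assume $K$ is finite. Form the stages with target $a=\sqrt t$. Conditionally on the earlier layers, apply Lemma 5 to stage $j$, with $w=2Aa_j$ and with $a_j^2$ in place of $t$. By (3), the distortion of this stage is at most $C\sqrt{a_j/\sqrt n}$, except with probability $Ce^{-a_j^2}$. The $a_j$ form a geometric sequence bounded by $w(K)$. These distortions therefore sum to at most $C\sqrt{w(K)/\sqrt n}$, and all the failure probabilities sum to at most $Ce^{-t}$.

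If any layers remain, the set entering them has Gaussian width at most $\min\{w(K),A\sqrt t\}$. Indeed, this set is $K$ when $J=0$, and $A\sqrt t<w(K)$ when $J\ge1$. By Lemma 5 these layers contribute at most $C\Delta$, except with probability $Ce^{-t}$. $\square$

We now come to the main result. The early layers are handled by Lemma 4. They leave behind a set so small that the fourth root in Theorem 1 becomes the square root we want.

**Theorem 2.** *Let $K$ have dimension at most $d$, and let $\epsilon\in(0,1)$ and $\delta\in(0,1/2)$. If*

$$
\min_{1\le l\le L}n_l\ge\frac{Cd}{\epsilon^2}\qquad\text{and}\qquad\sum_{l=1}^L\frac1{n_l}\le\frac{\epsilon^2}{C\log(1/\delta)},
$$

*then with probability at least $1-\delta$, property (1) holds for $\mathcal X=\{\lambda x:\lambda\ge0,\ x\in K\}$. In particular, for a $d$ dimensional subspace it suffices that*

$$
n_l\ge C\,\frac{d+L\log(1/\delta)}{\epsilon^2}\qquad\forall l\in\{1,\dots,L\}.
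$$

**Proof.** Let $t\ge1$ and suppose $\Delta:=\sqrt{d/n}+\sqrt{Bt}\le c$. We claim that $D(K)\le C\Delta$ with probability at least $1-Ce^{-t}$. The theorem follows by taking $t=\log(C/\delta)$ and enlarging the constant in its hypotheses until $C\Delta\le\epsilon/2$.

Put $d'=d+t$ and $s=\sqrt{d'/n}$. Since $B\ge1/n$, we have $s\le\Delta$. If $B\le6/d'$, the claim is Lemma 4. Assume therefore that $B>6/d'$, and fix a finite $K'\subset K$. Dudley's inequality gives $w(K')\le C\sqrt d\le c\sqrt n$. Form the stages for $K'$ with target

$$
a=\max\{d'/\sqrt n,\ \sqrt t\}.
$$

By (3), they occupy layers $1,\dots,T$ with $\sum_{l\le T}1/n_l\le6/d'$, where $T=0$ is allowed. In particular $T<L$, so all stages are completed. With probability at least $1-Ce^{-t}$, these layers have distortion at most $C\Delta$ by Lemma 4, and $w(K'_T)\le Aa$.

Since $t/d'\le Bt$, we have $(t/n)^{1/4}=(s\sqrt{t/d'})^{1/2}\le\Delta$. Hence

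$$
\sqrt{a/\sqrt n}=\max\{s,(t/n)^{1/4}\}\le\Delta .
$$

Theorem 1, applied conditionally to $K'_T$ and layers $T+1,\dots,L$, now bounds the remaining distortion by $C\Delta$, except with probability $Ce^{-t}$. $\square$

## 4 Tightness of Bound

We establish tightness by a matching lower bound.

**Theorem 3.** *There are absolute constants $c,\delta_0>0$ with the following property. Let all widths equal $n$, and let $0<\epsilon\le1/2$ and $0<\delta\le\delta_0$. Suppose (1) holds on a nonempty set $K$ of unit vectors with probability at least $1-\delta$. Then*

$$
n\ge c\Big(w(K)^2+\frac{L\log(1/\delta)}{\epsilon^2}\Big).
$$

*If $K$ is the unit sphere of a $d$ dimensional subspace, then $n\ge c\,(d+L\log(1/\delta))/\epsilon^2$.*

The proof is in Appendix A.3. Theorems 2 and 3 together give (2). For fixed $\epsilon$, Theorems 1 and 3 show that the optimal width for every input set is of order $w(K)^2+L\log(1/\delta)$.

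## 5 Conclusion

We determined the width at which He initialization preserves the norms of all inputs from a subspace, up to absolute constants and jointly in dimension, depth, accuracy and confidence. Dimension and depth enter additively because the network contracts both the angles and the Gaussian width of its inputs.

Two questions remain open here. For arbitrary sets, Theorem 1 requires a width of order $w(K)^2/\epsilon^4+L\log(1/\delta)/\epsilon^2$, and we do not claim that the exponent $4$ is optimal. Also, our results concern the forward pass, and do not determine the width needed for the corresponding equality of gradient norms.

## References

- Z. Allen-Zhu, Y. Li and Z. Song. A convergence theory for deep learning via over-parameterization. *ICML*, 2019.
- D. Arpit and Y. Bengio. The benefits of over-parameterization at initialization in deep ReLU networks. arXiv:1901.03611, 2019.
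- S. Buchanan, D. Gilboa and J. Wright. Deep networks and the multiple manifold problem. *ICLR*, 2021.
- Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.
- J. Cocola. Signal recovery with non-expansive generative network priors. arXiv:2204.13599, 2022.
- S. Dirksen, P. Finke, P. Geuchen, D. Stöger and F. Voigtlaender. Optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks. arXiv:2506.19695, 2025.
- R. Giryes, G. Sapiro and A. Bronstein. Deep neural networks with random Gaussian weights: a universal classification strategy? *IEEE Trans. Signal Process.*, 2016.
- Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.
- B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. *Comm. Math. Phys.*, 2020.
- B. Hanin and D. Rolnick. How to start training: the effect of initialization and architecture. *NeurIPS*, 2018.
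- K. He, X. Zhang, S. Ren and J. Sun. Delving deep into rectifiers. *ICCV*, 2015.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- S. Matzberger and J. Prochno. The information cost of depth in random ReLU networks. arXiv:2612.30696, 2026.
- A. Montanari and K. Zhou. Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv preprint, 2022.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- R. Vitale. The Wills functional and Gaussian processes. *Ann. Probab.* 24, 1996.
- J. Zhou, P. Wang, Y. Lei, Y. Ying and D.-X. Zhou. Optimal rates for generalization of gradient descent methods with deep neural networks. arXiv:2606.06764, 2026.

# Appendix

## A Proofs

We use the following standard results. For the first three see Vershynin (2018) or Ledoux and Talagrand (1991).

- **Bernstein.** Let $\bar X$ be the mean of $m$ i.i.d. centered variables with sub-exponential norm $O(\theta)$. Then $\mathbb Ee^{\lambda\bar X}\le e^{C\lambda^2\theta^2/m}$ for $|\lambda|\theta\le cm$, and $\Pr(|\bar X|>C\theta\sqrt{q/m})\le2e^{-q}$ for $0\le q\le3m$.
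- **Gaussian concentration.** An $r$-Lipschitz function $X$ of a standard Gaussian vector satisfies $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2r^2/2}$ for all real $\lambda$.
- **Sudakov and Dudley.** A $\rho$-separated subset of $S$ has at most $\exp(Cw(S)^2/\rho^2)$ points. If $\mathcal N(S,\rho)$ is the covering number, then $w(S)\le C\int_0^\infty\sqrt{\log\mathcal N(S,\rho)}\,d\rho$.
- **Ville.** A nonnegative supermartingale with deterministic initial value $Z_0$ ever exceeds $e^uZ_0$ with probability at most $e^{-u}$.
- **Gordon (1985, Theorem 1.1).** Let $(X_{ij})$ and $(Y_{ij})$ be finite centered Gaussian arrays with $\mathbb EX_{ij}X_{i'j'}\ge\mathbb EY_{ij}Y_{i'j'}$ for all indices, and with equality when $i=i'$. For any reals $\lambda_{ij}$, the variable $\max_i\min_j(X_{ij}+\lambda_{ij})$ is stochastically dominated by $\max_i\min_j(Y_{ij}+\lambda_{ij})$.

When discussing one layer, we write its width as $m$ and its weight matrix as $\sqrt{2/m}\,G$, with $G$ standard Gaussian. We also use the identity

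$$
\|p-p'\|^2=(\|p\|-\|p'\|)^2+\|p\|\|p'\|\,\Big\|\frac p{\|p\|}-\frac{p'}{\|p'\|}\Big\|^2\qquad(p,p'\ne0). \tag{4}
$$

### A.1 Proofs for a Block of Layers

**Estimates for one layer.** For unit vectors $x,y$ with $\theta=\|x-y\|$, define

$$
Q_x=\frac2m\|(Gx)_+\|^2,\qquad V=\frac2{m\theta^2}\|(Gx)_+-(Gy)_+\|^2,\qquad\theta'=\|\sigma(Gx)-\sigma(Gy)\|.
$$

If $\theta=0$, omit $V$ from everything below. Each of $Q_x,Q_y,V$ is a mean of $m$ i.i.d. variables with bounded sub-exponential norm, and $\mathbb EQ_x=\mathbb EQ_y=1$. Moreover,

$$
1/2\le\mathbb EV\le1-c\theta. \tag{5}
$$

To see this, let $\xi,\xi'$ be the first coordinates of $Gx,Gy$. The lower bound follows from symmetry and $(\xi-\xi')^2\le2(\xi_+-\xi'_+)^2+2(\xi_--\xi'_-)^2$. Expanding the square exactly gives $\mathbb EV=1-4\theta^{-2}\mathbb E\xi_+\xi'_-$. If $\phi\in[\theta,\pi]$ is the angle between $x$ and $y$, polar coordinates give

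$$
\mathbb E\xi_+\xi'_-=\frac{\sin\phi-\phi\cos\phi}{2\pi}\ge c\phi^3,
$$

which proves the upper bound.

Let $\Omega$ be the event that $Q_x,Q_y,V$ are all within $1/4$ of their means, and let $\Xi$ be the sum of their squared deviations. Bernstein's inequality gives $\Pr(\Omega^c)\le6e^{-cm}$ and $\Pr(\Xi1_\Omega>q)\le6e^{-cmq}$ for all $q>0$. Integrating the tail,

$$
\mathbb E[1_\Omega e^{\kappa\Xi}]\le e^{C\kappa/m}\qquad(0\le\kappa\le cm). \tag{6}
$$

In the network, let $\Omega_l$ be this event for layer $l$ and the directions $x^{l-1},y^{l-1}$. When $B\le1$,

$$
\Pr\Big(\bigcup_l\Omega_l^c\Big)\le6\sum_le^{-cn_l}\le CBe^{-cn/2}\le Ce^{-cn/2}. \tag{7}
$$

**Proof of Lemma 1.** Take $y=x$. On $\Omega$ we have $|\log Q_x-(Q_x-1)|\le C\Xi$. Cauchy–Schwarz, Bernstein's inequality and (6) give

$$
\mathbb E[1_\Omega Q_x^\lambda]\le e^{C\lambda^2/m}\qquad(1\le|\lambda|\le cm).
$$

Thus $1_{\Omega_1\cap\dots\cap\Omega_l}\|h^l(x)\|^{2\lambda}\exp(-C\lambda^2\sum_{j\le l}1/n_j)$ is a supermartingale. Choose $\lambda=\pm\sqrt{t/B}$, which is allowed because $1\le\sqrt{t/B}\le n\sqrt{Bt}$. By Ville's inequality and (7),

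$$
D(\{x\})\le\frac{C\lambda^2B+t}{|\lambda|}\le C\sqrt{Bt}
$$

except with probability $2e^{-t}+Ce^{-cn}$. Since $t\le(Bt)n$ and $Bt$ is small, this probability is at most $Ce^{-t}$. $\square$

**Proof of Lemma 2.** Consider one layer with $\theta>0$. Exchanging $Gx$ and $Gy$ preserves their joint law and the event $\Omega$. Also, $\xi_+^2-(\xi'_+)^2$ is centered, and is bounded in absolute value by $|\xi-\xi'|(|\xi|+|\xi'|)$. Its sub-exponential norm is therefore $O(\theta)$. For $|\lambda|\le cm$ we obtain

$$
\mathbb E\big[1_\Omega(Q_x/Q_y)^\lambda\big]=\mathbb E\big[1_\Omega\cosh(\lambda\log(Q_x/Q_y))\big]\le\mathbb E\cosh\big(2\lambda(Q_x-Q_y)\big)\le e^{C\lambda^2\theta^2/m}.
$$

By (4), on $\Omega$ we have $\theta'\le\theta V^{1/2}(Q_xQ_y)^{-1/4}$. Taylor expansion around the three means, together with (5), gives

$$
\theta'-\theta\le-c\theta^2+\theta\Lambda+C\theta\,\Xi\qquad\text{on }\Omega,
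$$

where $\Lambda$ is a linear combination of the three centered variables with bounded deterministic coefficients. Hölder's inequality, Bernstein's inequality and (6) now show that, for $|\lambda|\le cm$ and $0<\mu\le cm$,

$$
\mathbb E\big[1_\Omega(Q_x/Q_y)^\lambda e^{\mu(\theta'-\theta)}\big]\le\exp\Big(-c\mu\theta^2+\frac{C(\lambda^2+\mu^2)\theta^2}m+\frac{C\mu\theta}m\Big).
$$

Fix a small constant $c_*$, and take $\mu\le c_*n$ and $\lambda=\pm\sqrt{c_*\mu n}$. For $m\ge n$, the exponent is at most $-c\mu\theta^2/2+C\mu\theta/m\le C\mu/m^2$. This final bound also holds when $\theta=0$.

Consequently

$$
1_{\Omega_1\cap\dots\cap\Omega_l}\Big(\frac{\|h^l(x)\|^2}{\|h^l(y)\|^2}\Big)^\lambda\exp\Big(\mu\|x^l-y^l\|-C\mu\sum_{j\le l}n_j^{-2}\Big)
$$

is a supermartingale, and $\mu\sum_jn_j^{-2}\le c_*B\le1$. By Ville's inequality and (7), the maximum in the lemma is at most

$$
\frac{\mu\|x-y\|+u+C}{\sqrt{c_*\mu n}}
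$$

except with probability $Ce^{-u}$. Choosing $\mu=\min\{u/\|x-y\|,\ c_*n\}$ proves the claim. $\square$

**Proof of Lemma 3.** Let $\Phi(s)=s_+^p$ and

$$
N_l=\mathbb E_g\,\Phi\Big(\max_{x\in S}\langle g,h^l(x)-h^l(y)\rangle\Big).
$$

We claim that

$$
\mathbb E[N_l\mid W^1,\dots,W^{l-1}]\le e^{Cp^2/n_l}N_{l-1}. \tag{8}
$$

Since $S$ is arbitrary, it suffices to treat $l=1$. Let $G_i$ be row $i$ of $G$, and put $\zeta_i(x)=\sqrt{2/m}\,|g_i|\langle G_i,x\rangle$. By symmetry, the contribution of neuron $i$ to $\langle g,h^1(\cdot)\rangle$ has the law of a fair random choice between the two functions $\max\{\zeta_i,0\}$ and $\min\{\zeta_i,0\}$. We replace it by a fair choice between $\zeta_i$ and $0$, one neuron at a time.

To check that a replacement can only increase the expectation, condition on $\zeta=\zeta_i$ and on the sum $f(x)$ of the other contributions, each centered at $y$. Put $M_0=\max_Sf$ and $M_1=\max_S(f+\zeta)$. Before the replacement, the two possible arguments of $\Phi$ are at most

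$$
\max\{M_0,M_1\}-\max\{\zeta(y),0\}\qquad\text{and}\qquad\min\{M_0,M_1\}-\min\{\zeta(y),0\}.
$$

After it, they are $M_1-\zeta(y)$ and $M_0$. The two displayed numbers lie between these two and have the same sum. As $\Phi$ is convex and nondecreasing, the expectation does not decrease.

After all replacements the process is $\sum_ib_i\zeta_i(x-y)$, with independent Bernoulli$(1/2)$ variables $b_i$. It has the law of $\sqrt Q\,\langle g',x-y\rangle$, where $Q=\frac2m\sum_ib_ig_i^2$ and $g'$ is an independent standard Gaussian vector. Bernstein's inequality gives $\mathbb EQ^{p/2}\le\mathbb Ee^{p(Q-1)/2}\le e^{Cp^2/m}$. This proves (8).

By Ville's inequality, $\max_lN_l\le e^{Cp^2B+u}N_0$ with probability at least $1-e^{-u}$. Gaussian concentration gives $N_0^{1/p}\le w(S)+Cr\sqrt p$. Keeping a single $x$ in the maximum gives $N_l^{1/p}\ge c\sqrt p\,\|h^l(x)-h^l(y)\|$. These three bounds prove the lemma. $\square$

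**Proof of Lemma 4.** Put $d'=d+t$ and $s=\sqrt{d'/n}\le\Delta$. Choose an integer $J$ such that $r=2^{-J}\in(s^2/2,s^2]$. For $0\le k\le J$, let $\mathcal N_k\subset K$ be a $2^{-k}$-net with at most $e^{d(k+2)}$ points. Let $\mathcal N_{-1}$ consist of one point $x_0\in K$. Link each point of $\mathcal N_k$ to a point of $\mathcal N_{k-1}$ at distance at most $2^{1-k}$.

Apply Lemma 2 to every link at level $k$, with $u_k=3(k+1)d'$. This is allowed because $u_k/n\le3(J+1)s^2$ is small. The total failure probability is at most $C\sum_ke^{d(k+2)-u_k}\le Ce^{-t}$. Along any chain the errors sum to at most

$$
C\sum_{k=0}^J\Big(s\sqrt{2^{-k}(k+1)}+(k+1)s^2\Big)\le Cs .
$$

Together with Lemma 1 for $x_0$, this gives $D(\mathcal N_J)\le C\Delta$ with probability at least $1-Ce^{-t}$.

Fix a finite $K'\subset K$. For $y\in\mathcal N_J$, let $S_y$ consist of $y$ and the points of $K'$ within distance $r$ of it. Dudley's inequality gives $w(S_y)\le Cr\sqrt{d\log(3/r)}$. Apply Lemma 3 to every $S_y$, with $p=4d'$ and $u=d\log(3/r)+t$. Here $pB\le24$ and $e^{u/p}\le Cr^{-1/4}$. Hence, except with probability $e^{-t}$,

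$$
\|h^l(x)-h^l(y)\|\le Cr^{3/4}\sqrt{\log(3/r)}\le C\sqrt r\le Cs
$$

for all $l$, all $y\in\mathcal N_J$ and all $x\in S_y$. Since $\|h^l(y)\|=1+O(\Delta)$ and $\Delta$ is small, $D(K')\le C\Delta$. $\square$

**Proof of Lemma 5.** Assume $K$ is finite. If $w=0$, then $K$ is a single point and Lemma 1 applies. Otherwise set

$$
k=\min\{w\sqrt n,\ 1/B\},\qquad\rho=\frac w{\sqrt k}=\max\Big\{\sqrt{w/\sqrt n},\ w\sqrt B\Big\}\le\Delta .
$$

By Sudakov's inequality, $K$ contains a $\rho$-net $\mathcal N$ with at most $e^{C_1k}$ points. Put $u=C_1k+t$. Both $k$ and $t$ are at most $\Delta^2n$, so $u\le C\Delta^2n$.

Apply Lemma 1 to one point $x_0\in\mathcal N$, and Lemma 2 with this $u$ to every pair $(x_0,y)$ with $y\in\mathcal N$. This gives $D(\mathcal N)\le C\Delta$, except with probability $Ce^{-t}$.

For each $y\in\mathcal N$, apply Lemma 3 to the points of $K$ within distance $\rho$ of $y$, with the same $u$ and with $p=k+t+1$. We have $pB\le3$, $u/p\le C$ and $w/\sqrt p\le\rho$. Except with probability $e^{-t}$, every activation therefore stays within $C\rho$ of the activation of its net point. Hence $D(K)\le C\Delta$. $\square$

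### A.2 Proofs for the Decay of Gaussian Width

For a finite set $K$ of unit vectors and $\beta\ge0$, define

$$
X_K=\max_{x\in K}\langle g,x\rangle,\qquad Z_\beta(K)=\mathbb E_g\exp(\beta X_K-\beta^2/2).
$$

Keeping one point of $K$ gives $Z_\beta(K)\ge1$. Gaussian concentration gives $Z_\beta(K)\le e^{\beta w(K)}$.

**Lemma 7.** *If $F:\mathbb R^m\to\mathbb R$ is $R$-Lipschitz and $z$ is standard Gaussian in $\mathbb R^m$, then*

$$
\mathbb E\exp\Big(\beta\max_{x\in K}F(Gx)\Big)\le Z_{R\beta}(K)\;\mathbb Ee^{\beta F(z)}.
$$

**Proof.** Let $\gamma$ be a standard normal variable, with $G,\gamma,z,g$ independent. For $x\in K$, $v\in\mathbb R^m$ and $\|y\|=R$, set

$$
X_{(x,v),y}=\langle y,Gx\rangle+R\gamma,\qquad Y_{(x,v),y}=\langle y,z\rangle+R\langle g,x\rangle .
$$

The covariance of the first array minus that of the second is

$$
(1-\langle x,x'\rangle)(R^2-\langle y,y'\rangle).
$$

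This is nonnegative and vanishes when $x=x'$. Apply Gordon's theorem with offsets $F(v)-\langle y,v\rangle$, for finitely many $v$ and $y$. Then let first the $y$'s and then the $v$'s increase to countable dense sets. Stochastic domination survives these almost sure limits.

For every $z'\in\mathbb R^m$, the Lipschitz property gives

$$
\sup_v\min_{\|y\|=R}\big[F(v)+\langle y,z'-v\rangle\big]=F(z').
$$

Thus $\max_xF(Gx)+R\gamma$ is stochastically dominated by $F(z)+RX_K$. Take exponential moments and divide by $\mathbb Ee^{\beta R\gamma}=e^{\beta^2R^2/2}$. $\square$

The next lemma is where the nonlinearity produces a strict gain.

**Lemma 8.** *There is an absolute constant $c_0>0$ with the following property. Let $1\le a\le c\sqrt m$ and $0\le\beta\le a$. For independent standard Gaussian vectors $g,z\in\mathbb R^m$, define*

$$
U_g(v)=\min\{\langle g,\sigma(v)\rangle,\ c_0\sqrt m\},\qquad F_g(z)=\sup_v\Big[U_g(v)-\Big(1-\frac a{\sqrt m}\Big)\|v-z\|\Big].
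$$

*Then $\mathbb Ee^{\beta F_g(z)}\le\exp(\beta^2/2+Ca^3/\sqrt m)$.*

**Proof.** *Step 1: one coordinate.* For real $g$, real $z\neq0$ and $\tau>0$, maximizing separately over $v\ge0$ and $v\le0$ gives

$$
\sup_{v\in\mathbb R}\Big[g(v_+-z_+)-\frac{(v-z)^2}{2\tau}\Big]=\tau\psi_\tau,\qquad\psi_\tau=\frac{g^2}21_{z>0}+\alpha_\tau-\alpha'_\tau, \tag{9}
$$

where

$$
\alpha_\tau=1_{g>0,\,z<0}\Big(\frac{g^2}2-\frac{g|z|}\tau\Big)_+,\qquad\alpha'_\tau=\frac12\,1_{g<0,\,z>0}\Big(|g|-\frac z\tau\Big)_+^2 .
$$

Both $\alpha_\tau$ and $\alpha'_\tau$ are nondecreasing in $\tau$ and lie in $[0,g^2/2]$. Set $\alpha_0=\alpha'_0=0$.

For $g$ of the relevant sign, their Lebesgue integrals over $z$ are $\tau|g|^3/8$ and $\tau|g|^3/6$ respectively, and $\alpha'_\tau$ is supported on $0<z<\tau|g|$. Let $\varphi$ be the standard normal density and $k_0=\varphi(0)\mathbb E|g|^3/2$. For independent standard normal $g,z$ it follows that

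$$
\mathbb E\alpha_\tau\le\frac{k_0\tau}8\quad(\tau>0),\qquad\mathbb E\alpha'_\tau\ge\frac\tau{12}\,\mathbb E\big[|g|^3\varphi(\tau g)\big]\ge\frac{k_0\tau}7\quad(0<\tau\le\tau_0). \tag{10}
$$

Here $\tau_0\in(0,1]$ is an absolute constant given by dominated convergence.

*Step 2: all coordinates and all $\tau$.* Fix $1\le q\le c_3m$, where the small constant $c_3$ is chosen below. Put $\gamma=\langle g,\sigma(z)\rangle$, which is standard normal. Let $\tau_j=j/\sqrt m$ for integers $0\le j\le\sqrt m+1$; in this step $\tau_0$ keeps its meaning from (10), and the grid point with $j=0$ is $0$. By Bernstein's inequality and a union bound, the following hold with probability at least $1-Ce^{-q}$:

- $|\gamma|\le C\sqrt q$ and $\big|\|z_+\|-\sqrt{m/2}\big|\le C\sqrt q$;
- $\sum_i\frac12g_i^21_{z_i>0}\le m/4+C\sqrt{mq}$;
- at the $j$-th grid point, for every $j$, the sums of $\alpha$ and of $\alpha'$ over the $m$ coordinates are within $C\sqrt{m(q+j)}$ of their means.

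We work on this event. For small $c_3$, it implies $\sqrt m/2\le\|z_+\|\le\sqrt m$.

Given $0<\tau\le\tau_0$, take $j=\lfloor\tau\sqrt m\rfloor$. Bound $\alpha_\tau$ above by its value at $(j+1)/\sqrt m$, and $\alpha'_\tau$ below by its value at $j/\sqrt m$. By (10),

$$
\sum_i\psi_\tau(g_i,z_i)\le\frac m4-\frac{k_0m\tau}{56}+C\sqrt{mq}+C\sqrt{mj}\le\frac m4-c_1m\tau+C\sqrt{mq},
$$

with $c_1=k_0/112$. The last step uses $C\sqrt{mj}\le C\sqrt{m\tau\cdot\sqrt m}\le c_1m\tau+C'\sqrt m$.

Let $0<r\le\tau_0\sqrt{m/2}$ and $\|v-z\|\le r$. Summing (9) over the coordinates with $\tau=r\sqrt{2/m}$ gives

$$
\langle g,v_+-z_+\rangle\le\frac{r^2}{2\tau}+\tau\sum_i\psi_\tau(g_i,z_i)\le r\sqrt{m/2}-2c_1r^2+Cr\sqrt q .
$$

Therefore

$$
\frac{\langle g,v_+-z_+\rangle}{\|z_+\|}\le r-\frac{2c_1r^2}{\sqrt m}+Cr\sqrt{\frac qm}. \tag{11}
$$

*Step 3: normalization.* Put $c_2=\min\{1/4,\ \tau_0/4,\ c_1/2\}$ and $c_0=c_2/4$. Suppose first that $r=\|v-z\|\le c_2\sqrt m$. Then $\|v_+\|\ge\sqrt m/4$. Define

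$$
\rho=\|v_+\|-\|z_+\|,\qquad b=\frac{\|z_+\|}{\|v_+\|},\qquad v'=bv_+-v_- .
$$

By (4),

$$
r^2=\rho^2+\Big[\|v_+\|\|z_+\|\,\|\sigma(v)-\sigma(z)\|^2+2\langle v_+,z_-\rangle\Big]+\Big[\|v_--z_-\|^2+2\langle v_-,z_+\rangle\Big].
$$

Both brackets are nonnegative. Replacing $v$ by $v'$ removes $\rho^2$, multiplies the first bracket by $b$, and leaves the second unchanged. Since $\max\{1,b\}\le1+4|\rho|/\sqrt m$,

$$
\|v'-z\|^2\le r^2-\rho^2+\frac{4|\rho|r^2}{\sqrt m}\le r^2+\frac{4r^4}m .
$$

Thus $\|v'-z\|\le r':=r+2r^3/m$, where $r\le r'\le\min\{2r,\ r+c_1r^2/\sqrt m\}$. We have $\sigma(v)=v'_+/\|z_+\|$, so (11) applied to $v'$ and $r'$ gives

$$
\langle g,\sigma(v)\rangle\le\gamma+r-\frac{c_1r^2}{\sqrt m}+Cr\sqrt{\frac qm}.
$$

This also holds trivially for $r=0$. It follows that

$$
U_g(v)-\Big(1-\frac a{\sqrt m}\Big)r\le\gamma+\frac{(a+C\sqrt q)r-c_1r^2}{\sqrt m}\le\gamma+\frac{C_3(a^2+q)}{\sqrt m}.
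$$

If instead $r>c_2\sqrt m$, the left side is at most $c_0\sqrt m-c_2\sqrt m/2=-c_0\sqrt m$. This is at most $\gamma$ when $c_3$ is small enough. We have proved

$$
\Pr\Big(F_g(z)>\gamma+\frac{C_3(a^2+q)}{\sqrt m}\Big)\le Ce^{-q}\qquad(1\le q\le c_3m). \tag{12}
$$

*Step 4: the exponential moment.* Put

$$
H=\min\Big\{\Big(\frac{\sqrt m\,(F_g(z)-\gamma)}{C_3}-a^2\Big)_+,\ c_3m\Big\},\qquad\kappa=\frac{C_3\beta}{\sqrt m}.
$$

By taking $c$ small in the hypothesis, we may assume $\kappa\le1/4$, $c_3m\ge1$ and $\beta c_0\sqrt m\le c_3m/2$. By (12), $\Pr(H>q)\le Ce^{-q}$ for all $q\ge0$.

Let $\widetilde\Pr$ be the probability measure with density $e^{\beta\gamma-\beta^2/2}$. By Cauchy–Schwarz,

$$
\widetilde\Pr(H>\beta^2+q)\le e^{\beta^2/2}\Pr(H>\beta^2+q)^{1/2}\le Ce^{-q/2}.
$$

Integrating this tail gives $\widetilde{\mathbb E}e^{\kappa H}\le e^{\kappa\beta^2}(1+C\kappa)$.

Outside an event of probability $Ce^{-c_3m}$, we have $\beta F_g(z)\le\beta\gamma+\kappa(a^2+H)$. On that event we use $F_g\le c_0\sqrt m$. Hence

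$$
\mathbb Ee^{\beta F_g(z)}\le\exp\big(\beta^2/2+\kappa(a^2+\beta^2+C)\big)+Ce^{-c_3m/2}.
$$

Since $\beta\le a$ and $a\ge1$, this is at most $\exp(\beta^2/2+Ca^3/\sqrt m)$. $\square$

**Proof of Lemma 6.** We have $2\le a\sum_{l\le T}n_l^{-1/2}\le3$. Define

$$
\beta_T=a,\qquad\beta_{l-1}=\Big(1-\frac a{\sqrt{n_l}}\Big)\beta_l .
$$

The $\beta_l$ increase with $l$, and $e^{-6}a\le\beta_0\le e^{-2}a$. Put $M_l=c_0\sqrt{n_l}$, $Y_0=Z_{\beta_0}(K)$, and

$$
Y_l=\mathbb E_g\exp\big(\beta_l\min\{X_{K_l},M_l\}-\beta_l^2/2\big)\qquad(1\le l\le T).
$$

For fixed $g$, the function $F_g$ of Lemma 8 with $m=n_l$ majorizes $U_g$ and is $(1-a/\sqrt{n_l})$-Lipschitz. Also $\min\{X_{K_l},M_l\}=\max_{x\in K_{l-1}}U_g(Gx)$. Apply Lemma 7 for fixed $g$, and then average over $g$ using Lemma 8. This gives

$$
\mathbb E[Y_l\mid W^1,\dots,W^{l-1}]\le Z_{\beta_{l-1}}(K_{l-1})\exp(Ca^3/\sqrt{n_l}). \tag{13}
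$$

Next we show that the cap has little effect while $w(K_l)\le M_l/2$. We may assume $a\le M_l/32$. Cauchy–Schwarz and Gaussian concentration give

$$
Z_{\beta_l}(K_l)-Y_l\le\mathbb E_g\big[e^{\beta_lX_{K_l}}1_{X_{K_l}>M_l}\big]\le e^{\beta_lM_l/2+\beta_l^2-M_l^2/16}\le e^{-M_l^2/32}.
$$

Since $Z_{\beta_l}(K_l)\ge1$, we conclude that

$$
Z_{\beta_l}(K_l)\le Y_l\,e^{C/\sqrt{n_l}}\qquad\text{if }w(K_l)\le M_l/2. \tag{14}
$$

Let $\nu$ be the first $l\in\{1,\dots,T\}$ with $w(K_l)>M_l/2$, or $T$ if there is none. By (13) and (14), the process $Y_l$ stopped at $\nu$ is a supermartingale up to deterministic factors, each at least one. The product of these factors is at most

$$
\exp\Big(Ca^3\sum_{l\le T}n_l^{-1/2}\Big)\le e^{3Ca^2}.
$$

Hence $\mathbb EY_\nu\le e^{Ca^2}Y_0$. By Markov's inequality, with probability at least $1-e^{-a^2}$,

$$
\log Y_\nu\le\beta_0w(K)+Ca^2\le2Aa\beta_0+Ca^2 .
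$$

On the other hand, $\mathbb E_g|X_{K_\nu}-w(K_\nu)|\le1$, so Jensen's inequality gives

$$
\log Y_\nu\ge\beta_\nu\big(\min\{w(K_\nu),M_\nu\}-1\big)-\beta_\nu^2/2 .
$$

Combining the two bounds and using $e^{-6}a\le\beta_\nu\le a$, we obtain

$$
\min\{w(K_\nu),M_\nu\}\le2Aa\,\frac{\beta_0}{\beta_\nu}+C_2a, \tag{15}
$$

where $C_2\ge1$ does not depend on $A$.

Set $A=2C_2$. Then take the constant $c$ in the hypothesis so small that $(2A+C_2)a<c_0\sqrt n/2$. Inequality (15) now forces $w(K_\nu)<M_\nu/2$, so $\nu=T$. Finally, (15) gives $w(K_T)\le(2e^{-2}A+C_2)a\le Aa$. $\square$

### A.3 Proof for Tightness

**Proof of Theorem 3.** *Depth and confidence.* Fix $x\in K$. By rotation invariance, $\|h^L(x)\|^2=\prod_lQ_l$, where $Q_l=\frac2n\sum_{i\le n}(z_{l,i})_+^2$ and the $z_{l,i}$ are independent standard normal variables. Let $\Sigma_k$ denote a sum of $k$ independent copies of $2z_+^2-1$, and put $N=nL$. Then

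$$
\prod_lQ_l\le\exp\Big(\sum_l(Q_l-1)\Big)=e^{\Sigma_N/n}.
$$

Since $e^{-2\epsilon}<1-\epsilon$, we have $\delta\ge\Pr(\Sigma_N\le-y)$ with $y=2\epsilon n\le N$.

The number $p_0=\inf_{k\ge1}\Pr(\Sigma_k\le-\sqrt k)$ lies in $(0,1/2]$. Indeed, the $k$-th probability is at least $2^{-k}$, equals $1/2$ for $k=1$, and has a positive limit by the central limit theorem.

Split the $N$ summands into $j=\min\{N,\lceil2y^2/N\rceil\}$ nonempty groups, each of size at least $N/(2j)$. With probability at least $p_0^j$, every group sums to at most minus the square root of its size. If $j<N$, this gives $\Sigma_N\le-\sqrt{jN/2}\le-y$. If $j=N$, it gives $\Sigma_N\le-N\le-y$. Therefore

$$
\delta\ge p_0^{\,1+8\epsilon^2n/L}.
$$

For $\delta\le p_0^2$, this yields $n\ge cL\log(1/\delta)/\epsilon^2$.

*Gaussian width.* Let $\sqrt{2/n}\,g$ be the first row of $W^1$. Property (1) implies $\sup_{x\in K}\langle g,x\rangle\le\sqrt n$. This supremum has variance at most $1$, so its mean is within $1$ of its median. For $\delta<1/2$ we get $w(K)\le\sqrt n+1\le2\sqrt n$.

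*Dimension.* Let $K$ be the unit sphere of a subspace of dimension $d\ge2$. In an orthonormal basis of the subspace, the first layer has matrix $\sqrt{2/n}\,G$, with independent standard Gaussian columns $g_1,\dots,g_d$. Adding (1) for $x$ and $-x$ gives $\|G^\top G/n-I\|_{\mathrm{op}}\le\epsilon$. In particular $\|g_1\|^2\ge n/2$ and $\sum_{j\ge2}\langle g_1,g_j\rangle^2\le\epsilon^2n^2$. Hence (1) implies

$$
\chi:=\sum_{j=2}^d\frac{\langle g_1,g_j\rangle^2}{\|g_1\|^2}\le2\epsilon^2n .
$$

The variable $\chi$ is chi-squared with $d-1$ degrees of freedom. By the Paley–Zygmund inequality, $\chi\ge(d-1)/2$ with probability at least $1/12$. For $\delta<1/12$ we conclude that $n\ge(d-1)/(4\epsilon^2)$. When $d=1$, the required bound already follows from the depth term.

Taking $\delta_0=\min\{p_0^2,1/13\}$ and combining the three bounds proves the theorem. $\square$
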